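\documentclass[11pt,oneside]{amsart}
\usepackage{geometry,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bw}{\operatorname{bw}}
\newcommand{\wt}{\operatorname{wt}}

\begin{document}

\title{The Bandwidth of Random Linear Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A random linear graph has vertices $1,\ldots,n$, and vertices at distance at most $k$ are joined independently with probability $p$. In the natural order every edge has length at most $k$. We ask whether another order does better, and by how much. If $p$ is constant, $k\to\infty$ and $\liminf n/k>1$, then with high probability none does. If $1/n\ll p\ll1/\log n$ and $n/k$ tends to a limit strictly between $1$ and $2$, then with high probability the bandwidth is $k-(\pi^2/6+o(1))/p$. For a limit strictly between the integers $m$ and $m+1$, the same holds with a constant $\gamma_m$ in place of $\pi^2/6$. These constants are nonincreasing, drop strictly at the first step, and tend to $1/e$. The proof relates narrow orders to dual solutions of the random assignment problem.
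\end{abstract}

\maketitle

\section{Introduction}

In many data sets the objects have hidden positions on a line, and only nearby objects interact. Seriation is the task of putting such objects back in order. A basic model for it is the random linear graph, in which two of the vertices $1,\ldots,n$ are joined with probability $p$ if their distance is at most $k$.

Rocha, Janssen and Kalyaniwalla \cite{RJK} studied this model for $k=n/2$ and constant $p$. They showed that sorting the second eigenvector of the adjacency matrix inverts only $O(n^{9/5})$ pairs. Smaller errors have since been obtained for graphons with a sharp boundary \cite{JS,JLS}. Connectivity and random walks in the cyclic version of the model are treated in \cite{CLS}.

The picture behind \cite{RJK} is a scrambled matrix that becomes a band matrix after the right permutation. In this paper we ask whether the hidden order gives the narrowest band. The least possible width is the \emph{bandwidth} of the graph. The question also has a statistical meaning. For $p<1$ and unknown $k$, the maximum likelihood estimates of the range and of the order are the bandwidth and an order that attains it.

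The closest earlier work is that of Turner \cite{Turner}, who used this model to explain the success of bandwidth heuristics. For constant $p$ he showed that the bandwidth is within $O(\log n)$ of $k$. Feige and Krauthgamer \cite{FK} extended the analysis of the heuristics to sparser graphs. For $G(n,p)$ with constant $p$, Kuang and McDiarmid \cite{KM} found the second-order term of the bandwidth, which is of order $\log n$. As far as we know, not even the order of magnitude of the second-order term was known for random linear graphs. We show that for constant $p$ and $\liminf n/k>1$ the term is zero with high probability. For $1/n\ll p\ll1/\log n$ we find it asymptotically whenever $n/k$ has a finite non-integer limit greater than one.

The answer comes from another model, the random assignment problem. There one seeks the cheapest perfect matching in a complete bipartite graph with independent exponential costs. Aldous \cite{A92,A01} proved that the expected optimum tends to $\pi^2/6$, and exact formulas were proved in \cite{LW,NPS}. In our setting the cost of an edge is the amount by which it is shorter than $k$. A matching of nearly longest edges prevents the band from being narrowed by more than its average cost. Conversely, a dual solution says how far to move each vertex.

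Our main tool is a limiting tree, used as in the objective method of Aldous and Steele \cite{AS}. In particular, the idea of turning a solution on the tree into a local one by conditional expectation is from \cite{A92}. The lower bound on the bandwidth starts from Harper's observation \cite{Harper} that initial segments of a narrow order have small neighbourhoods.

There are two main difficulties. First, the dual solution is a list of real displacements, and these must be turned into a permutation without crowding anywhere on the line. Second, a competing order may move some vertices very far, so a local argument does not apply to it directly. We have to show that the few vertices which can be moved far are of no help.

\section{Problem statement and main results}

Let $G=G(n,k,p)$ have vertex set $[n]=\{1,\ldots,n\}$, where each pair with $0<|v-w|\le k$ is an edge independently with probability $p$. A \emph{layout} is a bijection $\sigma:[n]\to[n]$. Its \emph{width} is the largest value of $|\sigma(v)-\sigma(w)|$ over the edges, and $\bw(G)$ is the least width of a layout. We study the gap
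\[
\Delta=k-\bw(G)\ge0 .
\]
Limits are taken as $k\to\infty$, with $n$ and $p$ depending on $k$. We write w.h.p.\ for ``with probability tending to one''.

The following informal picture explains the definitions. Direct each edge from left to right, and give the edge from $v$ to $w=v+k-j$ a cost $c\approx pj$. For small $p$, the costs leaving a vertex resemble a Poisson process of rate one, and so do the costs entering it. Now move each vertex $v$ by $u(v)/p$. The edge gets length at most $k-\delta/p$ if $u(w)-u(v)\le c-\delta$. The displacements should average to zero, since the vertices must still fill the line. Finally, if $m<n/k<m+1$, a directed path of nearly longest edges has at most $m$ arcs.

A \emph{network} is a directed graph with costs $c(v,w)\ge0$ on its arcs, in which each vertex meets finitely many arcs below any given cost. Let $\T$ be the following random network, a directed version of the Poisson weighted infinite tree. It has a root $o$, and every vertex has two families of children, indexed by the points of two independent Poisson processes of rate one on $(0,\infty)$. Arcs go from the vertex to the children in the first family, and from the children in the second family to the vertex. The cost of an arc is the corresponding point.

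A \emph{rule} is a bounded measurable function $U$ of the isomorphism class of a rooted network. We write $U(v)$ for its value when the root is placed at $v$, and $\E U$ for the expectation of $U(o)$ in $\T$. Rules $U_0,\ldots,U_m$ are \emph{feasible} if, almost surely, every arc $v\to w$ of $\T$ satisfies
\begin{equation}\label{feas}
U_\ell(w)\le U_{\ell-1}(v)+c(v,w),\qquad \ell=1,\ldots,m.
\end{equation}
Their \emph{gain} is $\min_{1\le\ell\le m}(\E U_\ell-\E U_{\ell-1})$. Let $\gamma_m$ be the supremum of the gains of feasible rules.

\begin{thm}\label{main}
Let $m\ge1$ be an integer and suppose that $n/k\to\rho\in(m,m+1)$. If $np\to\infty$ and $p\log n\to0$, then $p\Delta\to\gamma_m$ in probability.
\end{thm}

Thus the limit is a step function of $\rho$. The next theorem identifies its two ends.

\begin{thm}\label{constants}
The sequence $\gamma_m$ is nonincreasing, and
\[
\gamma_1=\frac{\pi^2}{6},\qquad 1\le\gamma_2<1.63<\gamma_1,\qquad \lim_{m\to\infty}\gamma_m=\frac1e .
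\]
\end{thm}

The condition $p\log n\to0$ cannot be relaxed much. In denser graphs, some short stretch of the line blocks the improvement.

\begin{thm}\label{dense}
If $\liminf n/k>1$ and $p\log k\to\infty$, then $p\Delta\to0$ in probability. In particular, if $p$ is constant then $\bw(G)=k$ w.h.p.
\end{thm}

So in the setting of \cite{RJK} the hidden order is an optimal layout. When that model is made sparse, the hidden order is no longer optimal, and the choice $k=n/2$ lies exactly on the first jump of the step function.

\begin{cor}\label{half}
Suppose that $kp\to\infty$ and $p\log k\to0$. Let $0<g\le k/2$.
\begin{enumerate}
\item If $n=2k$, then for each $\eps>0$ we have $\gamma_2-\eps\le p\Delta\le\pi^2/6+\eps$ w.h.p.
\item If $n=2k-g$ and $pg\to\infty$, then $p\Delta\to\pi^2/6$ in probability.
\item If $n=2k+g$ and $pg/\log(kp)\to\infty$, then $p\Delta\to\gamma_2$ in probability.
\end{enumerate}
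\end{cor}

In Section \ref{sec:tree} we study the problem on the tree and prove Theorem \ref{constants}. In Section \ref{sec:upper} we construct a narrow layout. In Section \ref{sec:lower} we show that no layout is much narrower, and prove Theorems \ref{main} and \ref{dense} and Corollary \ref{half}.

\section{The potentials of the limiting tree}\label{sec:tree}

In this section we show that $\gamma_m$ can be approached from both sides by objects that depend only on a bounded neighbourhood. These objects can then be placed on finite graphs.

For a nonnegative function $F$ of a network with a marked arc, the Mecke formula for Poisson processes gives the mass transport identity
\begin{equation}\label{mtp}
\E\sum_{o\to w}F(o,w)=\E\sum_{v\to o}F(v,o)=:\langle F\rangle .
\end{equation}
Indeed, both sides are the integral over $c>0$ of the mean of $F$ on two independent copies of $\T$ whose roots are joined by an arc of cost $c$. By iteration, the same identity holds for directed paths. Also, a property that holds almost surely at the root holds almost surely at every vertex.

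For an integer $R$, the \emph{$R$-ball} of $v$ consists of the arcs used by walks of at most $R$ steps from $v$, where the walks ignore directions and use only arcs of cost at most $R$. A rule is \emph{local} if, for some $R$, it depends only on the $R$-ball of the root.

\begin{lem}\label{local}
For each $\delta<\gamma_m$ there are local rules with gain greater than $\delta$ that satisfy \eqref{feas} in every network.
\end{lem}

\begin{proof}
Take feasible rules with gain greater than $\delta$ and $|U_\ell|\le K$. Let $V_\ell^R$ be a version, bounded by $K$, of the conditional expectation of $U_\ell$ given the $R$-ball. By martingale convergence, $V^R_\ell\to U_\ell$ almost surely at the root of $\T$, and hence at every vertex. Put $W_0^R=V_0^R$ and
\[
W_\ell^R(w)=\min\Big\{V_\ell^R(w),\ \min_{v\to w}\big(W_{\ell-1}^R(v)+c(v,w)\big)\Big\}.
\]
These rules are bounded by $K$ and satisfy \eqref{feas} in every network. Only arcs of cost at most $2K$ matter in the minimum, so they are local. Since the $U_\ell$ are feasible, induction on $\ell$ gives $W_\ell^R\to U_\ell$ almost surely. Hence the gains converge.
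\end{proof}

A \emph{flow} is a function $f(v,w)\ge0$ on arcs with the following properties. For some $R$, it vanishes on arcs of cost greater than $R$, and it depends only on the $R$-ball of $v$ with the arc marked. Moreover, the sums $f^{\rm out}(v)=\sum_wf(v,w)$ and $f^{\rm in}(w)=\sum_vf(v,w)$ are bounded. These sums are then local rules.

\begin{lem}\label{dual}
For all $K,\eps>0$ there are flows $f_1,\ldots,f_m$ and numbers $\theta_1,\ldots,\theta_m\ge0$ with sum one such that
\begin{equation}\label{dualbound}
\sum_{\ell=1}^m\langle cf_\ell\rangle+K\sum_{\ell=0}^m\E|\psi_\ell|\le\gamma_m+\eps,
\qquad \psi_\ell:=f_\ell^{\rm in}-f_{\ell+1}^{\rm out}-\theta_\ell+\theta_{\ell+1}.
\end{equation}
Here $f_0=f_{m+1}=0$ and $\theta_0=\theta_{m+1}=0$.
\end{lem}

\begin{proof}
For rules with $|U_\ell|\le K$, define
\begin{align*}
\Lambda(U;\theta,f)&=\sum_{\ell=1}^m\theta_\ell(\E U_\ell-\E U_{\ell-1})+\sum_{\ell=1}^m\big\langle f_\ell(v,w)\,\big(c(v,w)+U_{\ell-1}(v)-U_\ell(w)\big)\big\rangle\\
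&=\sum_{\ell=1}^m\langle cf_\ell\rangle-\sum_{\ell=0}^m\E[U_\ell\psi_\ell],
\end{align*}
where the second line follows from \eqref{mtp}. The maximum of $\Lambda$ over $U$ is the left side of \eqref{dualbound}.

If $U$ is feasible, the infimum of $\Lambda$ over $(\theta,f)$ is the gain of $U$, which is at most $\gamma_m$. If $U$ is not feasible, the infimum is $-\infty$. To see this, note that for some $\ell$ the arcs violating \eqref{feas} form a set of positive $\langle\cdot\rangle$-measure. It lies inside $\{c\le2K\}$, which has finite measure. Approximate it in measure by a subset of $\{c\le 2K\}$ determined by the $R$-ball. Then discard the arcs with an end that meets more than $R$ arcs of cost at most $2K$. For large $R$, the indicator of the remaining set is a flow with a negative contribution to $\Lambda$, and we may take any multiple of it.

The $U$ range over a weakly compact convex subset of $(L^2)^{m+1}$, and the $(\theta,f)$ range over a convex set. The function $\Lambda$ is affine in each argument and weakly continuous in $U$. The minimax theorem \cite{Fan} therefore gives $\inf_{\theta,f}\max_U\Lambda=\max_U\inf_{\theta,f}\Lambda\le\gamma_m$.
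\end{proof}

We apply local rules to two networks. The network $\G$ has vertex set $\Z$. For each $v$ and $0\le j<k$, independently, it contains the arc $v\to v+k-j$ with probability $p$, and the cost of this arc is uniform on $[pj,p(j+1))$. We take $G$ to be the graph induced by $\G$ on $[n]$. The network $\HH$ has layers $V_\ell$, $\ell\in\Z$, of $N$ vertices each. It contains all arcs from $V_{\ell-1}$ to $V_\ell$, with independent exponential costs of mean $N$.

\begin{lem}\label{conc}
Fix $R$ and $\eps>0$, and suppose that $p\to0$ and $kp\to\infty$. There is $\eta>0$ such that the following holds for large $k$. Let $J$ be an interval of at most $R/p$ vertices of $\G$. For $v\in J$, let $\phi_v$ be a rule with $|\phi_v|\le R$ that depends only on the $R$-ball. Then
\[
\Pp\Big(\Big|p\sum_{v\in J}\big(\phi_v(v)-\E\phi_v\big)\Big|>\eps\Big)\le e^{-\eta/p}.
\]
The same holds for large $N$ if $J$ is a layer of $\HH$ and $p=1/N$.
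\end{lem}

\begin{proof}
Let $Z$ be the quantity inside the absolute value, and delete all arcs of cost greater than $R$. Constants $C$ depend only on $R$. The costs entering a vertex, and those leaving it, converge in total variation to Poisson processes on $[0,R]$. Each possible arc is present with probability at most $Cp$, so exploring a ball meets a cycle with probability $o(1)$. Hence the $R$-ball of a vertex converges in total variation to that of $\T$, and the mean of $Z$ is $o(1)$.

The balls of the vertices in $J$ lie in a fixed set $Q$ of at most $C/p$ vertices. We regard the arcs from $v$ into $Q$, for $v\in Q$, as independent coordinates. Given $\beta>0$, the probability that some set of at most $\alpha/p$ vertices of $Q$ meets more than $\beta/p$ arcs is at most
\[
2^{C/p}(eC\alpha/\beta)^{\beta/p}\le e^{-1/p},
\]
provided $\alpha$ is small enough. Apply this $R$ times. For each $\beta>0$ we obtain an $\alpha>0$ such that, with probability at least $1-Re^{-1/p}$, every set of at most $\alpha/p$ vertices has at most $\beta/p$ vertices within distance $R$. Call such a configuration \emph{thin}.

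If two thin configurations differ in at most $\alpha/p$ coordinates, then at most $2\beta/p$ balls differ, and the values of $Z$ differ by at most $4R\beta$. In a product of $M$ spaces, the Hamming distance to a set of probability at least $1/3$ exceeds $x$ with probability at most $3e^{-x^2/(2M)}$ \cite{McD}. Apply this to the thin configurations on each side of a median of $Z$. It follows that $Z$ is within $4R\beta$ of its median, except with probability exponentially small in $1/p$. Since $|Z|\le2R^2$, the median is within $4R\beta+o(1)$ of the mean. Taking $\beta$ small finishes the proof.
\end{proof}

We need one exact result \cite{LW,NPS}. In an $N\times N$ matrix of independent exponentials of mean one, the cheapest matching with $j$ edges has expected cost
\begin{equation}\label{CS}
\sum_{\substack{a,b\ge0\\a+b<j}}\frac1{(N-a)(N-b)},
\end{equation}
and for $j=N$ this equals $\sum_{i\le N}i^{-2}$.

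\begin{proof}
(Theorem \ref{constants}) Dropping $U_{m+1}$ shows that $\gamma_{m+1}\le\gamma_m$. For upper bounds on $\gamma_m$ it is enough to consider the rules of Lemma \ref{local}.

\smallskip
\emph{The value of $\gamma_1$.} Sum \eqref{feas} over the cheapest perfect matching from $V_0$ to $V_1$ in $\HH$, divide by $N$, and take expectations. By \eqref{CS} and Lemma \ref{conc} we get $\E U_1-\E U_0\le\pi^2/6$. Thus $\gamma_1\le\pi^2/6$.

Conversely, take the flow $f$ of Lemma \ref{dual} with $m=1$, large $K$ and $\eps=1/K$. Then $\psi_0=1-f^{\rm out}$, $\psi_1=f^{\rm in}-1$ and $\E|\psi_0|+\E|\psi_1|\le3/K$. On the arcs from $V_0$ to $V_1$, divide $f(v,w)$ by $\max(1,f^{\rm out}(v))\max(1,f^{\rm in}(w))$. The result is a fractional matching of size at least $N-\sum_{V_0}|\psi_0|-\sum_{V_1}|\psi_1|$.

By Lemma \ref{conc}, except with exponentially small probability, its size is at least $(1-4/K)N$ and its cost is at most $(\gamma_1+2/K)N$. By the integrality of minimum cost flows, there is then a matching with $\lfloor(1-4/K)N\rfloor$ edges and no greater cost. The exceptional event contributes $o(1)$ to the expected minimum cost, by the Cauchy--Schwarz inequality. So \eqref{CS} gives
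\[
\gamma_1+\frac2K\ \ge\iint_{x,y\ge0,\ x+y<1-4/K}\frac{dx\,dy}{(1-x)(1-y)} .
\]
As $K\to\infty$ the right side tends to $\int_0^1\frac{-\log x}{1-x}\,dx=\pi^2/6$.

\smallskip
\emph{The bounds on $\gamma_2$.} Let $\mu(v)$ and $\mu'(v)$ be the least costs of an arc entering and leaving $v$. The rules $U_0=-\min(\mu',K)$, $U_1=0$, $U_2=\min(\mu,K)$ are feasible with gain $1-e^{-K}$. Hence $\gamma_2\ge1$.

For the upper bound, let $Y=\{y\in V_1:\mu(y)+\mu'(y)\le5\}$ in $\HH$. The variables $\mu(y),\mu'(y)$ are independent exponentials of mean one, so
\[
\E|Y|=(1-6e^{-5})N,\qquad \E\sum_{y\in Y}(\mu(y)+\mu'(y)-2)=-25e^{-5}N.
\]
Given $\HH$, choose $X\subset V_0$ and $X'\subset V_2$ uniformly among the sets of size $|Y|$. Subtract $\mu(y)$ from the costs entering each $y\in V_1$, and $\mu'(y)$ from the costs leaving it. By memorylessness, the reduced costs are independent of all the minima, and so of $X,Y,X'$.

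For two fixed sets of size $j$, \eqref{CS} shows that the cheapest perfect matching has expected reduced cost at most $N\pi^2/6-j$. Therefore the cheapest perfect matchings from $X$ to $Y$ and from $Y$ to $X'$ have total expected cost at most $N(\pi^2/3-25e^{-5})$. By \eqref{feas}, their cost is at least $\sum_{X'}U_2-\sum_XU_0$. This difference has expectation $N\big((1-6e^{-5})(\E U_2-\E U_0)+o(1)\big)$. Hence
\[
\gamma_2\le\frac{\pi^2/3-25e^{-5}}{2-12e^{-5}}<1.63 .
\]

\smallskip
\emph{The bound $\gamma_m\ge1/e$.} Here and below, $1/e$ enters as the first-birth constant of a Poisson branching random walk \cite{Kingman}. Let $0<\delta<1/e$. Let $b(w)\le0$ be the infimum of $\sum(c-\delta)$ over the directed paths ending at $w$, including the empty path. Then $b(w)\le b(v)+c(v,w)-\delta$ on every arc. Summing over paths according to their length gives
\[
\E\exp(-eb)\le\sum_{j\ge0}\big(e^{e\delta-1}\big)^j<\infty,
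\]
so $b$ is integrable. The rules $U_\ell=\max(b+\ell\delta,-K)$ are feasible, and their gain tends to $\delta$ as $K\to\infty$.

\smallskip
\emph{The limit.} Let $m\ge6$ and let $U_0,\ldots,U_m$ be as in Lemma \ref{local}. We first compare their means with their quantiles. Let $H$ be the binary entropy function, with natural logarithms. For real $x$ and $D>0$, put $a=\Pp(U_{\ell-1}\le x)$ and $b=\Pp(U_\ell>x+D)$. We claim that
\begin{equation}\label{expand}
Dab\le H(a)+H(b).
\end{equation}
In $\HH$, the two events define subsets of $V_0$ and $V_1$ that w.h.p.\ have sizes $(a+o(1))N$ and $(b+o(1))N$. No arc of cost at most $D$ joins them. The expected number of such pairs of sets is at most $\exp\big(N(H(a)+H(b)-Dab+o(1))\big)$, which proves \eqref{expand}. The same proof applies to the events $U_{\ell-1}<x-D$ and $U_\ell\ge x$.

Let $z$ be a median of $U_2$. Then \eqref{expand} gives $\Pp(U_3>z+D)\le3/D$ and $\Pp(U_1<z-D)\le3/D$. For $D\ge6$, a second application shows that $a=\Pp(U_0<z-2D)$ satisfies $Da/2\le H(a)+H(3/D)$. Since $H(a)\le a\log(e/a)$, we obtain
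\[
a\le\max\{e^{1-D/4},\ 4H(3/D)/D\}.
\]
This bound is integrable in $D$, so $\E U_0\ge z-C_0$ for an absolute constant $C_0$. Therefore the first of the events
\[
\mathcal A=\{U_3>\E U_0+C_0+D\},\qquad \mathcal B=\{U_{m-3}<\E U_m-C_0-D\}
\]
has probability at most $3/D$. So does the second, by reversing all arcs and using the rules $-U_{m-\ell}$.

Fix $\delta>1/e$ and choose $j$ with $\lambda:=(\delta j)^j/j!>1$. Let $m=6+jt$. Call a directed path with $jt$ arcs \emph{cheap} if each of its $t$ consecutive segments of $j$ arcs costs at most $\delta j$. Let $Z^+$ and $Z^-$ count the cheap paths that start and end at $o$, respectively. Each is generation $t$ of a Galton--Watson process with offspring mean $\lambda$ and finite variance. Thus $\E Z^\pm=\lambda^t$ and $\E(Z^\pm)^2\le C\lambda^{2t}$, with $C$ independent of $t$.

Suppose that almost surely every cheap path starts in $\mathcal A$ or ends in $\mathcal B$. Then mass transport and Cauchy--Schwarz give
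\[
\lambda^t\le\E[Z^+;\mathcal A]+\E[Z^-;\mathcal B]\le2\sqrt{3C/D}\,\lambda^t,
\]
which is false for $D=13C$. Summing \eqref{feas} along a cheap path that does neither gives $\E U_m-\E U_0\le\delta jt+2(C_0+D)$. Hence $\gamma_m\le\delta+2(C_0+D)/m$. Now let $t\to\infty$, and then let $\delta$ decrease to $1/e$.
\end{proof}

\section{A narrow layout of the random graph}\label{sec:upper}

In this section we move the vertices according to a local rule and sort them. We obtain the following bound.

\begin{thm}\label{upper}
Fix $m\ge1$ and $0<\delta<\gamma_m$. Suppose that $n\le(m+1)k-g$, where $pg\to\infty$, and that $p\log k\to0$. Then $p\Delta\ge\delta$ w.h.p.
\end{thm}

\begin{proof}
We may assume $g\le k$. Fix $\delta'\in(\delta,\gamma_m)$, take rules from Lemma \ref{local} with gain greater than $\delta'$, and put $u_\ell=U_\ell-\E U_\ell$. Every arc of $\G$ then satisfies
\[
u_\ell(w)-u_{\ell-1}(v)\le c(v,w)-\delta',\qquad 1\le\ell\le m .
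\]
Choose $K\ge\delta'$ with $|u_\ell|\le K$, and put $u_\ell=0$ for $\ell\notin\{0,\ldots,m\}$.

We would like to cut $[n]$ into intervals of length $k$ and use $u_\ell$ on interval number $\ell$. This fails near the cuts, so we average over several positions of the cuts. Fix a large integer $q$, let $\eps=K/q$, and define
\[
\ell_i(v)=\Big\lfloor\frac{v-1+i\lfloor g/q\rfloor}{k}\Big\rfloor,\qquad
u(v)=\frac1q\sum_{i=0}^{q-1}u_{\ell_i(v)}(v),\qquad y(v)=v+\frac{u(v)}p
\]
for $v\in\Z$. We have $0\le\ell_i(v)\le m$ on $[n]$. The jumps of the functions $\ell_i$ are at least $\lfloor g/q\rfloor$ apart, so for large $k$ an interval of length $O(1/p)$ contains at most one jump.

Consider an edge of $G$ from $v$ to $w=v+k-j$, with cost $c<p(j+1)$. If $c>3K$, then $u(w)-u(v)\le2K\le c-\delta'$. Otherwise $j\le3K/p$, so $\ell_i(w)=\ell_i(v-j)+1=\ell_i(v)+1$ for all but at most one $i$. In both cases $u(w)-u(v)\le c-\delta'+3\eps$. Also $y(v)-y(w)\le2K/p=o(k)$. Hence every edge satisfies
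\begin{equation}\label{stretch}
|y(w)-y(v)|\le k+1-(\delta'-3\eps)/p .
\end{equation}

It remains to show that the points $y(v)$ are evenly spread. For an integer $x$ let
\[
D(x)=\sum_{v\in\Z}\big(\one[u(v)\le p(x-v)]-\one[v\le x]\big).
\]
The number of $v\in\Z$ with $x<y(v)\le x'$ equals $x'-x+D(x')-D(x)$.

For $|v-x|\le4K/p$, the value $u(v)$ is within $2\eps$ of $u^x(v)$, where $u^x=q^{-1}\sum_iu_{\ell_i(x)}$ is a local rule of mean zero. So $D(x)$ lies between the two sums obtained by replacing $u$ with $u^x\pm2\eps$. In all three sums only these $v$ contribute. For real $z$ we have
\[
\sum_{j\in\Z}\big(\one[z\le pj]-\one[0\le j]\big)=-\lceil z/p\rceil .
\]
Thus the expectations on $\T$ of the terms in the two bounding sums add up to $\mp2\eps/p+O(1)$. Lemma \ref{conc} gives $|D(x)|\le3\eps/p$ with probability at least $1-2e^{-\eta/p}$. Since $p\log k\to0$, this holds w.h.p.\ for all $x\in[-k,n+k]$ simultaneously.

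Now order $[n]$ by increasing $y$. The positions of $v$ and $w$ differ by at most $|y(w)-y(v)|+2+6\eps/p$. By \eqref{stretch}, the layout has width at most $k+3-(\delta'-9\eps)/p$. Since $p\to0$, choosing $q$ large finishes the proof.
\end{proof}

\section{Bounding the width of all layouts}\label{sec:lower}

The main result of this section is the converse of Theorem \ref{upper}.

\begin{thm}\label{lower}
Fix $m\ge1$ and $\delta>\gamma_m$. Suppose that $p\to0$, $kp\to\infty$ and $n\ge mk+r$, where $pr/\log(kp)\to\infty$. Then $p\Delta<\delta$ w.h.p.
\end{thm}

Deleting vertices cannot increase the bandwidth. So in the next three lemmas we assume that
\begin{equation}\label{setting}
n=mk+r,\qquad r\le k/2,\qquad kp\to\infty,\qquad pr/\log(np)\to\infty .
\end{equation}
These lemmas do not require $p\to0$. Put $s=\lceil3\log(np)/p\rceil$ and $M=20m$, and note that $s=o(r)$.

An integer $a$ is \emph{admissible} if $r/4\le a\le n-k-r/4$. For a layout $\sigma$ let
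\[
A_a=\sigma^{-1}[1,a],\qquad B_a=\sigma^{-1}(a+k,n].
\]
If the width is at most $k$, no edge joins $A_a$ to $B_a$. We call two disjoint sets $X,Y$ \emph{close} if $|x-y|\le k$ for all $x\in X$ and $y\in Y$.

\begin{lem}\label{coarse}
W.h.p.\ every layout of width at most $k$, or its reversal $n+1-\sigma$, satisfies
\begin{equation}\label{near}
|A_a\setminus[1,a]|\le2Ms,\qquad|B_a\setminus(a+k,n]|\le2Ms
\end{equation}
for all admissible $a$.
\end{lem}

\begin{proof}
The expected number of close pairs of $s$-sets with no edge between them is at most $(en/s)^{2s}e^{-ps^2}\le(e^2/(np))^s=o(1)$. Assume that there is no such pair.

Cut $[n]$ into $M$ blocks of at most $k/10$ consecutive vertices. Fix an admissible $a$, and write $A=A_a$ and $B=B_a$. Call a block \emph{$A$-rich} if it contains at least $s$ vertices of $A$, and define \emph{$B$-rich} in the same way. Both kinds exist, because $|A|,|B|\ge r/4>Ms$. An $A$-rich block and a $B$-rich block are separated by at least $4k/5$ vertices, since otherwise they would contain a close pair of $s$-sets.

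List the rich blocks from left to right. At each change of kind we pass at least $4k/5-2Ms$ vertices outside $A\cup B$. There are only $k$ such vertices, so the kind changes exactly once.

Suppose that the $A$-rich blocks come first. Let $x$ be the $(Ms)$th largest element of $A$, and let $y$ be the $(Ms)$th smallest element of $B$. Some block contains $s$ elements of $A\cap[x,n]$, and some later block contains $s$ elements of $B\cap[1,y]$. These sets are not close, so $y-x>k$. The sizes of $A$ and $B$ give $x\ge a-Ms$ and $y\le a+k+Ms$. Hence $x<a+Ms$ and $y>a+k-Ms$, which proves \eqref{near}.

If the $B$-rich blocks come first, we obtain the mirror image of \eqref{near}, in which $A_a$ nearly equals $(n-a,n]$. The alternative is the same for all admissible $a$. Indeed, $A_a$ and $A_{a+1}$ differ in one element, while initial and final intervals of these sizes differ in at least $r/4$ elements. In the second alternative the reversed layout satisfies \eqref{near}, because its two sets at $a$ are $B_{n-k-a}$ and $A_{n-k-a}$.
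\end{proof}

The next lemma brings the error down to the scale $1/p$, at one given place on the line.

\begin{lem}\label{fine}
For each $\eps\in(0,1)$ there is $L$ such that, for large $k$ and each admissible $a$, the following holds with probability at least $1-\eps$. Every layout of width at most $k$ that satisfies \eqref{near} at $a$ also satisfies
\[
|A_a\cap(a+L/p,n]|\le\eps/p,\qquad|B_a\cap[1,a+k-L/p]|\le\eps/p .
\]
\end{lem}

\begin{proof}
Let $h=\lfloor r/4\rfloor$. For $X\subset(a,n]$ put $\wt(X)=\sum_{x\in X}\min(x-a,h)$. We first show that for a large constant $C_1\ge8$, with probability at least $1-\eps/3$, the following holds:
\begin{quote}
$(*)$ Every $X\subset(a,n]$ with $|X|\le1/p$ and $\wt(X)\ge C_1/p^2$ has at least $p\wt(X)/8$ neighbours in $(a+k,n]$.
\end{quote}

Fix such an $X$ and let $Q=\wt(X)$. Each $x\in X$ is within distance $k$ of at least $\min(x-a,h)$ vertices of $(a+k,n]$. So there are at least $Q-1/p^2\ge Q/2$ possible edges between $X$ and $(a+k,n]\setminus X$. A vertex outside $X$ that lies on $j\le1/p$ of them is a neighbour of $X$ with probability at least $pj/2$, independently of the other such vertices. By Chernoff's bound, $X$ violates $(*)$ with probability at most $e^{-pQ/32}$.

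Now we count the sets of weight $Q$. The elements with $x-a<h$ give a set of positive integers with sum at most $Q$. The number of such sets is at most $e^{zQ}\prod_{i\ge1}(1+e^{-zi})\le e^{zQ+1/z}$ for every $z>0$, and hence at most $e^{2\sqrt Q}$. There are at most $Q/h$ other elements, and they can be chosen in at most
\[
\sum_{j\le Q/h}\frac{n^j}{j!}\le(np)^{Q/h}e^{1/p}
\]
ways. By \eqref{setting}, the total is at most $e^{pQ/64}$ when $C_1$ and $k$ are large. Finally, $\sum_{Q\ge C_1/p^2}e^{-pQ/64}\le\eps/3$ for large $C_1$, uniformly in $p\le1$. This proves $(*)$. We assume $(*)$, and also its mirror image for subsets of $[1,a+k]$ and their neighbours in $[1,a]$.

Consider a layout as in the statement, and write $A=A_a$, $B=B_a$ and
\[
d=\max\{|A\setminus[1,a]|,\ |B\setminus(a+k,n]|,\ 1/p\}\le2Ms=o(h).
\]
At most $d$ vertices of $(a+k,n]$ lie outside $B$, so $A$ has at most $d$ neighbours there. By $(*)$, every $X\subset A\cap(a,n]$ with $|X|\le1/p$ has $\wt(X)\le C_1d/p$. It follows that for $\alpha\in\{\eps,1\}$,
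\begin{equation}\label{tail}
|A\cap(a+3C_1d/\alpha,n]|\le\alpha/p,\qquad|B\cap[1,a+k-3C_1d/\alpha]|\le\alpha/p .
\end{equation}
Indeed, if the first inequality failed, then $\max(1,\lfloor\alpha/p\rfloor)\ge\alpha/(2p)$ of these elements would have total weight at least $3C_1d/(2p)$. The second inequality is symmetric.

It remains to bound $d$. Suppose that $d\ge C_2/p$, where $C_2\ge20$. By symmetry, let $d=|A\setminus[1,a]|$. Put $q=\lfloor d/4\rfloor\ge d/5\ge1/p$. The $2q$ largest elements of $A$ exceed $a+d/2$, and the $2q$ smallest elements of $B$ are at most $a+k+d/2$. By \eqref{tail} with $\alpha=1$, there are sets of size $q$,
\[
X\subset A\cap(a+d/2,\ a+3C_1d],\qquad Y\subset B\cap(a+k-3C_1d,\ a+k+d/2].
\]
They are close, since $d=o(k)$, and no edge joins them. The probability that these intervals contain such a pair for some $d\in[C_2/p,2Ms]$, in this case or in the symmetric one, is at most
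\[
2\sum_{d\ge C_2/p}2^{7C_1d}e^{-pd^2/25}\le\eps/3
\]
for large $C_2$. Outside this event we have $d\le C_2/p$, and \eqref{tail} gives the result with $L=3C_1C_2/\eps$.
\end{proof}

We can now confine the effect of a narrow layout to $m+1$ short windows.

\begin{lem}\label{window}
Fix $\delta>0$ and $\eps\in(0,1)$, and let $b=k-\lceil\delta/p\rceil$. There is $L'$ with the following property. For an integer $t\in[r/3,2r/3]$ and $0\le\ell\le m$, put
\[
W=\lceil L'/p\rceil,\qquad a_\ell=t+\ell k,\qquad J_\ell=(a_\ell-W,a_\ell+W].
\]
For a layout $\sigma$, put $S_\ell=\sigma^{-1}[1,t+\ell b]$ and $\tau_\ell=|S_\ell\cap J_\ell|-W$. Then, with probability at least $1-2m\eps-o(1)$, uniformly in $t$, every layout of width at most $b$, or its reversal, satisfies
\begin{equation}\label{drop}
\tau_{\ell-1}-\tau_\ell\ge(\delta-2\eps)/p,\qquad\ell=1,\ldots,m .
\end{equation}
\end{lem}

\begin{proof}
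Orient the layout by Lemma \ref{coarse}, and let $L'=L+m(\delta+1)$ with $L$ from Lemma \ref{fine}. The windows $J_\ell$ lie in $[n]$, since $W=o(r)$. Counting the $t+\ell b$ elements of $S_\ell$ gives
\[
\tau_\ell=\ell(b-k)+\big|[1,a_\ell-W]\setminus S_\ell\big|-\big|S_\ell\cap(a_\ell+W,n]\big| .
\]
For $\ell\le m-1$ we have $S_\ell=A_a$, where $a=t+\ell b$ is admissible. So Lemma \ref{fine} gives $\tau_\ell\ge\ell(b-k)-\eps/p$. For $\ell\ge1$, the set $S_\ell$ is the complement of $B_a$, where $a=t+\ell b-k$ is admissible. So $\tau_\ell\le\ell(b-k)+\eps/p$. These $2m$ applications of Lemma \ref{fine} give \eqref{drop}.
\end{proof}

\begin{proof}
(Theorem \ref{lower}) We may assume \eqref{setting}. Take $\eps<(\delta-\gamma_m)/4$ small, let $t=\lfloor r/2\rfloor$, and use the notation of Lemma \ref{window}. Take $f_\ell$, $\theta_\ell$ and $\psi_\ell$ from Lemma \ref{dual} with $K=2L'+2$, and evaluate them on $\G$. Suppose that a layout of width at most $b$ satisfies \eqref{drop}. Define subsets of $\Z$ by
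\[
T_\ell=(-\infty,a_\ell-W]\cup(S_\ell\cap J_\ell),\qquad I_\ell=(-\infty,a_\ell].
\]

Every arc $v\to w$ of $\G$ with $v\in T_{\ell-1}$ has $w\in T_\ell$. This is clear if $w\le a_\ell-W$. Otherwise $v\in S_{\ell-1}\cap J_{\ell-1}$ and $w\in J_\ell$, so the arc is an edge of $G$. Then $w\in S_\ell$, because the width is at most $b$.

The function $\chi_\ell=\one_{T_\ell}-\one_{I_\ell}$ is supported on $J_\ell$ and has sum $\tau_\ell$. By the previous paragraph, every arc satisfies
\[
\chi_{\ell-1}(v)-\chi_\ell(w)\le\one_{I_\ell}(w)-\one_{I_{\ell-1}}(v)=\one[v>a_{\ell-1},\ w\le a_\ell].
\]
Multiply by $f_\ell(v,w)$ and sum over all arcs and all $\ell$. By the definition of $\psi_\ell$, the left side becomes
\[
\sum_{\ell=0}^m\sum_v\chi_\ell(v)\big(f^{\rm out}_{\ell+1}(v)-f^{\rm in}_\ell(v)\big)
=\sum_{\ell=1}^m\theta_\ell(\tau_{\ell-1}-\tau_\ell)-\sum_{\ell=0}^m\sum_v\chi_\ell(v)\psi_\ell(v).
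\]
An arc leaving $a_{\ell-1}+i$ ends in $I_\ell$ exactly when its cost is at least $pi$. So \eqref{drop} implies
\[
\delta-2\eps\le p\sum_{\ell=0}^m\sum_{v\in J_\ell}|\psi_\ell(v)|
+p\sum_{\ell=1}^m\sum_{i\ge1}\sum_wf_\ell(a_{\ell-1}+i,w)\,\one[c(a_{\ell-1}+i,w)\ge pi].
\]

The right side does not depend on the layout. It consists of sums of local rules over intervals of length $O(1/p)$. Moreover $p|J_\ell|\le K$ and $p\sum_{i\ge1}\one[c\ge pi]\le c$. By Lemma \ref{conc} and \eqref{dualbound}, the right side is w.h.p.\ at most $\gamma_m+2\eps<\delta-2\eps$. Thus w.h.p.\ no layout of width at most $b$ satisfies \eqref{drop}. Lemma \ref{window} now gives $\Pp(p\Delta\ge\delta)\le2m\eps+o(1)$, and $\eps$ can be arbitrarily small.
\end{proof}

\begin{proof}
(Theorem \ref{main} and Corollary \ref{half}) For Theorem \ref{main}, apply Theorems \ref{upper} and \ref{lower} with $g=(m+1)k-n$ and $r=n-mk$, both of order $k$. For part (1) of the corollary, apply Theorem \ref{upper} with $m=2$ and Theorem \ref{lower} with $m=1$. For parts (2) and (3), apply both theorems with $m=1$ and with $m=2$, respectively.
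\end{proof}

\begin{proof}
(Theorem \ref{dense}) After deleting vertices, we may assume \eqref{setting} with $m=1$ and $r$ of order $k$. Let $p'=p/2$, and couple $G$ so that it contains two independent copies $G_1,G_2$ of $G(n,k,p')$. Fix $\delta>0$ and a small $\eps<\delta/3$. We use the notation of Lemma \ref{window} for $G_2$, with $p'$ in place of $p$.

Call $t$ \emph{good} if $G_1$ has a matching from $J_0$ into $J_1=J_0+k$ that covers all but at most $\eps/p'$ vertices of $J_0$. We claim that this has probability at least $e^{-C/p'}$, where $C=C(\delta,\eps)$. Let $j=\lfloor\eps/p'\rfloor$. If $j=0$, then $|J_0|$ is bounded, and it suffices that all edges $\{v,v+k\}$ with $v\in J_0$ are present.

If $j\ge1$, cut $J_0$ into blocks of length $j$, the last possibly shorter. The number of blocks is bounded. Match each block except the first into the translate by $k$ of the preceding block. These pairs of sets are close, so a greedy matching of one pair succeeds with probability at least
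\[
\prod_{i=1}^j\big(1-(1-p')^i\big)\ge\prod_{i=1}^j\frac{p'i}2\ge\Big(\frac{\eps}{4e}\Big)^{j}.
\]
Different pairs use different edges, and the claim follows.

There are $\Omega(kp)$ values of $t\in[r/3,2r/3]$ with disjoint windows, and they are good independently. Since $p\log k\to\infty$, we have $kp\,e^{-C/p'}\to\infty$. So w.h.p.\ there is a good $t$. Take the first one, which is independent of $G_2$.

In a layout of $G$ of width at most $b$, all neighbours of $S_0$ lie in $S_1$. The matching therefore gives $\tau_0-\tau_1\le\eps/p'$, for the layout and for its reversal. This contradicts \eqref{drop}. Hence Lemma \ref{window}, applied to $G_2$, gives $\Pp(p'\Delta\ge\delta)\le2\eps+o(1)$, and $\eps$ can be arbitrarily small. For constant $p$, we conclude that the integer $\Delta$ is zero w.h.p.
\end{proof}

\section{Final remarks}

For $1/n\ll p\ll1/\log n$ and a non-integer limit of $n/k$, Theorem \ref{main} gives the exact first-order bias of the maximum likelihood estimate of the range $k$. Our narrow layout is built from the hidden order, so Theorem \ref{upper} is an existence result. We do not know whether a layout of width $\bw(G)+o(1/p)$ can be found in polynomial time from the unlabelled graph.

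Several boundary cases remain open. When $n/k$ is an integer $m\ge2$, our bounds place $p\Delta$ only between $\gamma_m$ and $\gamma_{m-1}$, up to $o(1)$. This includes the sparse graph with $k=n/2$. We have not treated the transition where $p$ has order $1/\log n$. When $n/k\to\infty$, $p\to0$ and $kp\to\infty$, Theorems \ref{constants} and \ref{lower} give $p\Delta\le1/e+o(1)$ w.h.p., but we do not claim a matching bound. Finally, it would be interesting to have a closed form for $\gamma_2$, and to know whether every step of the sequence $\gamma_m$ is strict.

\end{document}
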